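\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtcolorbox{mainbox}{colback=blue!5!white,colframe=blue!5!white,boxrule=0pt,sharp corners}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\err}{err}

\title{Convex ReLU Networks: how deep must an ICNN be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

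\begin{document}
\maketitle

\begin{abstract}
Input Convex Neural Networks (ICNNs) are the usual way to learn a convex function in imaging, optimal transport and control. Their use is justified by a universal approximation theorem which needs a very large number of layers. We show that exponentially many layers are unavoidable, even for a very simple target. The norm $\max(\|u\|_1,\|v\|_1)$ on $\R^n\times\R^n$ is a ReLU network with two hidden layers and $4n+2$ neurons. We prove that an ICNN needs $2^{\Omega(n)}$ \emph{layers} to approximate it within an absolute constant on its unit ball, whatever its width, its weights and its convex non-decreasing activations. On the cube, the best relative error at depth $D$ is of order exactly $1/\sqrt{\log D}$, for $D$ up to an exponential in $n$. The need for exponential depth is also typical. Consider a Gaussian network with two hidden layers of width $n$ and input skip connections, conditioned on being convex. If the input dimension satisfies $d\ge 2n$, it is almost surely an ICNN. If $C\log n\le d\le(2-\delta)n$, then with overwhelming probability it is not even a limit of ICNNs of depth $e^{c\min(d,n)}$.
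\end{abstract}

\section{Introduction}
\label{sec:intro}

Many learning-based methods owe their guarantees to the convexity of a learned function. This is the case of convex regularizers for inverse problems \cite{mukherjee}, of learned proximal operators \cite{fang}, of Brenier potentials in optimal transport \cite{makkuva}, and of convex models in control \cite{chen}. In these applications convexity is enforced with an Input Convex Neural Network (ICNN) \cite{amos}: activations are convex and non-decreasing, and all weights leaving a hidden neuron are non-negative.

ICNNs approximate every Lipschitz convex function on a compact set \cite{chen}, but the construction spends one layer on each affine piece of the approximant. Gagneux, Massias, Soubies and Gribonval \cite{gagneux} pointed out how remote this is from practice, and asked what the sign constraints cost at a given architecture. They showed that nothing is lost with one hidden layer, and found a convex network with two hidden layers of two neurons which no ICNN of the same shape implements. They also observed that small random networks are convex much more often than they are ICNNs. They left open the probability of convexity, and cautioned that these networks might still be ICNNs after reparametrization.

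A practitioner would gladly widen an ICNN, add some layers, change its activation or accept a small error. The question which matters is therefore the following.
\begin{center}\itshape
If a small and shallow ReLU network is convex,\\
can an ICNN of reasonable depth at least approximate it?
\end{center}

The known lower bounds do not decide this. Valerdi \cite{valerdi} and Bakaev et al.\ \cite{bakaev} bound the depth needed for \emph{exact} representation. In particular, by \cite{bakaev}, the maximum of $n$ numbers needs $n-1$ ICNN layers, and some convex network with two hidden layers and $O(k^2)$ neurons is not an ICNN of depth $k$. The same paper shows that \emph{monotone} networks cannot approximate the maximum of two numbers, but this function is an ICNN. Hertrich and Loho \cite{hertrichloho} derive exponential bounds from extension complexity, including for approximation, and \cite{black,kolman} show that subtraction can shrink linear programs considerably. These results concern size rather than depth. For unconstrained networks, depth separations such as \cite{safran} have to limit the width, since two hidden layers implement every continuous piecewise linear function \cite{brunck}.

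We answer the question in the negative. For the norm $\max(\|u\|_1,\|v\|_1)$, constant accuracy requires a depth exponential in the dimension, with no restriction on width (Theorem~\ref{thm:main}). We then show that almost all convex networks with two hidden layers need exponential ICNN depth, up to a sharp threshold where the input dimension reaches the number of hidden neurons (Theorem~\ref{thm:typical}).

Two ideas come from earlier work. Triangles are rigid under Minkowski decomposition \cite{shephard}, a fact applied to networks in \cite{valerdi,bakaev}; and removing one ReLU from an ICNN destroys only the triangles at one vertex of its Newton polytope \cite{bakaev}. Both are exact statements, and an approximate version that lost a little at each layer would be useless at exponential depth. Our main step is an inequality in which the approximation error is paid \emph{once}, however many layers there are.

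Section~\ref{sec:nets} sets up the architectures and states the main result. Section~\ref{sec:kink} introduces linear measurements of the kink of a convex function. We study them for a single neuron in Section~\ref{sec:one}, then for ICNNs of arbitrary depth in Section~\ref{sec:deep}. Section~\ref{sec:random} treats random networks. Three standard probabilistic inequalities are recalled in Appendix~\ref{app:prob}.

\section{Convex ReLU networks and ICNNs}
\label{sec:nets}

\subsection{ICNNs of arbitrary width}

An \emph{ICNN} is a network on a finite directed acyclic graph with one linear output neuron. Each hidden neuron applies its own convex non-decreasing activation $\psi:\R\to\R$ to an affine combination of inputs and earlier hidden neurons. Weights leaving hidden neurons are non-negative; weights leaving inputs, and biases, are arbitrary. The network has \emph{depth $D$} if every path contains at most $D$ hidden neurons. This covers all skip connections, and activations such as ReLU, leaky ReLU and softplus. We write
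\[
\err_D(f;\Omega):=\inf\Big\{\sup_{\Omega}|f-h| \ :\ h \text{ is implemented by an ICNN of depth } D\Big\}.
\]
The infimum involves no bound on the number of neurons or on the weights.

ReLU ICNNs have a simple recursive description. Let $\cI_0$ be the set of affine functions, and
\[
\cI_{D+1}:=\Big\{a+\sum_{l=1}^r c_l\relu(h_l)\ :\ a\in\cI_0,\ r\ge0,\ c_l\ge0,\ h_l\in\cI_D\Big\}.
\]
These are nested convex cones of convex functions. Our lower bounds only evaluate functions at finitely many points, so other activations bring nothing more.

\begin{lemma}\label{lem:activation}
On any finite set, an ICNN of depth $D$ agrees with a member of $\cI_D$.
\end{lemma}
\begin{proof}
Suppose that the pre-activation of a neuron agrees on the set with $h\in\cI_j$, and takes there the values $t_1<\dots<t_r$. As $\psi$ is convex and non-decreasing, its piecewise linear interpolant at these values is $\psi(t_1)+\sum_{l<r}c_l\relu(t-t_l)$ with $c_l\ge0$. The post-activation thus agrees with a member of $\cI_{j+1}$. We conclude by induction along the graph.
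\end{proof}

\subsection{Limits of ICNNs}

Our target is the following norm on $\R^n\times\R^n$:
\[
F_n(u,v):=\max(\|u\|_1,\|v\|_1)=\relu\big(\|u\|_1-\|v\|_1\big)+\relu\big(\|v\|_1\big).
\]
It is a standard multilayer perceptron with hidden layers of widths $4n$ and $2$, no biases, and weights in $\{-1,0,1\}$. Logarithms are natural unless a base is shown.

\begin{mainbox}
\begin{theorem}[\textbf{ICNNs need exponential depth}]\label{thm:main}
Let $n\ge8$.
\begin{enumerate}[label=(\roman*)]
\item If $D\le \frac18e^{n/32}$, then
\[
\err_D\big(F_n;\{F_n\le1\}\big)\ \ge\ \frac1{25000}.
\]
\item There are absolute constants $c_1,c_2>0$ such that, for $3\le D\le e^{c_1n}$,
\[
\frac{c_2}{\sqrt{\log D}}\ \le\ \err_D\big(F_n/n;[-1,1]^{2n}\big)\ \le\ \frac1{\sqrt{\log D}}.
\]
\item $F_n$ is implemented exactly by a ReLU ICNN of depth $2^n+1$.
\end{enumerate}
\end{theorem}
\end{mainbox}

In (i) and (ii) the target has range $[0,1]$. By (i) and (iii), the depth needed for a small constant error on the unit ball is $2^{\Theta(n)}$. Since $F_n$ has $2^{n+1}$ affine pieces, the depth used in \cite{chen} is optimal up to a constant power. The proof is completed in Section~\ref{sec:proofmain}; we have not tried to optimize the constants.

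\begin{remark}
The obstruction does not rest on non-smoothness. By the triangle inequality, (i) holds with half the constant for every function within $1/50000$ of $F_n$ on the unit ball, which includes smooth and strongly convex functions.
\end{remark}

\section{Measuring the kink of a convex function}
\label{sec:kink}

A neuron of a ReLU ICNN switches on the boundary of a convex set. In contrast, $F_n$ has a kink along the saddle-shaped surface $\|u\|_1=\|v\|_1$. This section sets up finitely many measurements which detect such a kink.

\subsection{Saddle functions}

Fix $m\ge1$ and write points of $\R^{4m+1}$ as $z=(t,x,y)\in\R\times\R^{2m}\times\R^{2m}$. Let
\[
g(z):=t+\frac{\|x\|_1-\|y\|_1}{m},\qquad e:=(1,0,0).
\]

\begin{definition}[Saddle function]
A \emph{saddle function of order $m$} is a function
\[
S(z)=\relu(g(z))+\sum_{i=1}^{2m}\big(\alpha_i|x_i|+\beta_i|y_i|\big)+a(z),
\]
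where $\alpha_i,\beta_i\in\R$ and $a$ is affine.
\end{definition}

A \emph{cell} is a closed set obtained by prescribing weak signs for all $x_i$, all $y_i$ and $g$. Cells are convex, and a saddle function is affine on each of them.

\subsection{Test points}

We use two families of points of the surface $\{g=0\}$, supported on disjoint blocks of coordinates:
\[
P:=\big\{(0,(\sigma,0),(\tau,0))\big\},\qquad Q:=\big\{(0,(0,\sigma),(0,\tau))\big\},\qquad \sigma,\tau\in\{-1,1\}^m .
\]
For $\xi\in\R^m$, let $\bar\xi$ be the mean of its entries. For $p\in P$ with signs $(\sigma,\tau)$, define the linear maps
\[
\omega_p^+(\xi):=\big(\bar\xi,\,0,\,(\xi\odot\tau,0)\big),\qquad
\omega_p^-(\xi):=\big(-\bar\xi,\,(\xi\odot\sigma,0),\,0\big),
\]
where $\odot$ is the entry-wise product. For points of $Q$, the definition is the same in the second block. If all entries of $\xi$ are at least $-1$, then $p+\omega_p^\pm(\xi)$ has the same weak signs as $p$ in $(x,y)$, and
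\begin{equation}\label{eq:tangent}
g\big(p+\omega_p^\pm(\xi)\big)=0 .
\end{equation}

From now on $\xi$ is random, with one of two laws. Here $\one$ is the all-ones vector and $(\mathbf e_i)$ is the canonical basis of $\R^m$.
\begin{itemize}
\item \emph{Sparse law:} $\xi=-\one$ with probability $\frac12$, and $\xi=2m\,\mathbf e_i-\one$ with probability $\frac1{2m}$ for each $i$.
\item \emph{Dense law:} with probability $\frac12$, $\xi$ is uniform on $\{\one,-\one\}$; otherwise it is uniform on $\{-1,1\}^m$.
\end{itemize}
Under both laws $\E\xi=0$, all entries of $\xi$ are at least $-1$, $|\bar\xi|\le1$, and $\Prob(\xi=\pm\one)\ge\frac12$. The sparse law will serve for the unit ball and the dense law for the cube.

\subsection{Kink and defect}

For $p\in P$, $q\in Q$ and a sign $s=\pm$, let $o_s:=(p+q+se)/2$. For $\varphi:\R^{4m+1}\to\R$, put
\begin{align*}
K_\varphi(p)&:=\varphi(p+e)+\varphi(p-e)-2\varphi(p),\\
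A_\varphi(p)&:=\sum_{s=\pm}\Big[\E\,\varphi\big(p+\omega_p^s(\xi)\big)+\varphi(p+2se)-2\varphi(p+se)\Big],\\
B_\varphi(p,q)&:=\sum_{s=\pm}\Big[\varphi(p)+\varphi(q)+\varphi(p+se)+\varphi(q+se)-4\varphi(o_s)\Big],
\end{align*}
with $K_\varphi(q)$ and $A_\varphi(q)$ defined in the same way, and
\[
\Delta_\varphi(p,q):=A_\varphi(p)+A_\varphi(q)+B_\varphi(p,q).
\]
The \emph{kink} $K_\varphi$ measures the bending of $\varphi$ across the surface. The \emph{defect} $\Delta_\varphi$ measures its bending inside cells. The finitely many points which occur in these formulas are called \emph{test points}. They satisfy $|t|\le2$ and $\|x\|_1,\|y\|_1\le2m$; under the dense law they also lie in $[-2,2]^{4m+1}$.

\begin{lemma}\label{lem:basic}
The quantities $K_\varphi$, $A_\varphi$, $B_\varphi$ are linear in $\varphi$ and vanish on affine functions. Moreover:
\begin{enumerate}[label=(\roman*)]
\item if $\varphi$ is convex, then $K_\varphi$ and every bracket above are non-negative;
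\item if $S$ is a saddle function, then $K_S=1$ and $\Delta_S=0$;
\item if $\varphi$ is convex, then $|K_\varphi(p)-K_\varphi(q)|\le B_\varphi(p,q)$;
\item if $\varphi\ge0$ is convex and vanishes at one of $p,\ p\pm e,\ o_\pm$, then $\varphi(p)\le A_\varphi(p)+B_\varphi(p,q)$. The same holds with the roles of $p$ and $q$ exchanged.
\end{enumerate}
\end{lemma}
\begin{proof}
The kink and each bracket compare an average of values of $\varphi$ with its value at the corresponding barycenter. This gives the first claim and (i).

(ii) We have $g(p+re)=r$, so $K_S=1$. By \eqref{eq:tangent}, and because $p$ and $q$ have disjoint supports, all the points of a given bracket lie in one cell. Hence each bracket vanishes on $S$.

(iii) The bracket of index $s$ in $B_\varphi$ is the sum of the two non-negative numbers
\[
\varphi(p+se)+\varphi(q)-2\varphi(o_s)\quad\text{and}\quad\varphi(q+se)+\varphi(p)-2\varphi(o_s).
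\]
Their difference, summed over $s$, is $K_\varphi(p)-K_\varphi(q)$.

(iv) The case $\varphi(p)=0$ is trivial. If $\varphi(p+se)=0$, the bracket of index $s$ in $A_\varphi(p)$ is at least $\E\varphi(p+\omega_p^s(\xi))\ge\varphi(p)$, by Jensen's inequality. If $\varphi(o_s)=0$, the bracket of index $s$ in $B_\varphi$ is at least $\varphi(p)$.
\end{proof}

\section{The one-neuron case}
\label{sec:one}

The output of a ReLU neuron of an ICNN is a non-negative convex function, and the neuron creates a kink only where this function vanishes. We show that it can imitate a saddle function in this way at very few points of $P$ and $Q$. Fix a parameter $0<\eta\le1$.

\begin{definition}[Contact point]
Let $\varphi:\R^{4m+1}\to[0,\infty)$ be convex. A point $p\in P\cup Q$ is a \emph{contact point} of $\varphi$ if
\[
\varphi(p)+A_\varphi(p)<\eta K_\varphi(p).
\]
\end{definition}

\begin{lemma}[Contact points are rare]\label{lem:contact}
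For every convex $\varphi\ge0$, at most a fraction $\theta$ of $P$, and at most a fraction $\theta$ of $Q$, are contact points, in each of the following settings:
\begin{enumerate}[label=(\alph*)]
\item the sparse law, with $\eta=1/32$ and $\theta=2e^{-m/8}$;
\item the dense law, with $m^{-1/2}\le\eta\le1/24$ and $\theta=2\exp\big(-1/(2312\,\eta^2)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry we only treat $P$. Give each contact point $p$ a sign $s$ such that $\varphi(p+se)-\varphi(p)\ge K_\varphi(p)/2$. The symmetry $(t,x,y)\mapsto(-t,y,x)$ exchanges the two signs, so it is enough to show that the contact points of sign $+$ form a fraction at most $\theta/2$. We prove this for each fixed $\sigma$. If there are such points with this $\sigma$, let $p$, with signs $(\sigma,\tau)$, be one with the largest kink.

\emph{Step 1: an affine minorant.} Let $\zeta$ be a subgradient of $\varphi$ at $p+e$, and put
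\[
L(z):=\varphi(p+e)+\ip{\zeta}{z-p-e},\qquad \nu:=\ip{\zeta}{e}.
\]
Then $L\le\varphi$ and $\nu=\varphi(p+e)-L(p)\ge K_\varphi(p)/2>0$. Since $p$ is a contact point,
\begin{equation}\label{eq:small}
\varphi(p)+A_\varphi(p)<\eta K_\varphi(p)\le2\eta\nu .
\end{equation}

\emph{Step 2: the minorant is nearly constant along the surface.} Define $\lambda\in\R^m$ by $\ip{\lambda}{\cdot}=\ip{\zeta}{\omega_p^+(\cdot)}/\nu$. The function $G:=\varphi-L$ is non-negative and vanishes at $p+e$. So the bracket of index $+$ in $A_\varphi(p)$ equals $\E\,G(p+\omega_p^+(\xi))+G(p+2e)$, whence $\E\,G(p+\omega_p^+(\xi))\le A_\varphi(p)$. As $\varphi\ge0$, we also have
\begin{equation}\label{eq:minorant}
L(p)+\nu\ip{\lambda}{\xi}=L\big(p+\omega_p^+(\xi)\big)\ge-G\big(p+\omega_p^+(\xi)\big).
\end{equation}
Taking expectations gives $L(p)\ge-A_\varphi(p)\ge-2\eta\nu$. Since $L(p)\le\varphi(p)$, \eqref{eq:minorant} also shows that the negative part of $\nu\ip{\lambda}{\xi}$ has expectation at most $A_\varphi(p)+\varphi(p)\le2\eta\nu$. The variable $\ip{\lambda}{\xi}$ is centered and $\Prob(\xi=\pm\one)\ge\frac12$, so
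\begin{equation}\label{eq:lambda}
\E|\ip{\lambda}{\xi}|\le4\eta,\qquad|\ip{\lambda}{\one}|\le8\eta .
\end{equation}

\emph{Step 3: the other contact points.} Any point $p'\in P$ with the same $\sigma$ has signs $(\sigma,\rho\odot\tau)$ for a unique $\rho\in\{-1,1\}^m$, and $p'=p+\omega_p^+(\rho-\one)+(1-\bar\rho)e$. Hence
\[
\frac{L(p')}{\nu}=\frac{L(p)}{\nu}+\ip{\lambda}{\rho-\one}+1-\bar\rho\ \ge\ 1-10\eta-\bar\rho+\ip{\lambda}{\rho}.
\]
If $p'$ is a contact point of sign $+$, then $L(p')\le\varphi(p')<\eta K_\varphi(p')\le2\eta\nu$, by the choice of $p$ and \eqref{eq:small}. Therefore
\begin{equation}\label{eq:deviation}
\bar\rho-\ip{\lambda}{\rho}>1-12\eta .
\end{equation}
It remains to bound the probability of \eqref{eq:deviation} for uniform $\rho$.

In setting (a), the triangle inequality gives
\[
\E|\ip{\lambda}{\xi}|=\frac12|\ip{\lambda}{\one}|+\frac1{2m}\sum_{i=1}^m\big|2m\lambda_i-\ip{\lambda}{\one}\big|\ \ge\ \|\lambda\|_1 .
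\]
By \eqref{eq:lambda} and \eqref{eq:deviation} we get $\bar\rho>1-16\eta=\frac12$. This has probability at most $e^{-m/8}$ by Fact~\ref{fact:hoeffding}.

In setting (b), Fact~\ref{fact:khintchine} gives $\E|\ip{\lambda}{\xi}|\ge\|\lambda\|_2/4$, so $\|\lambda\|_2\le16\eta$. The left side of \eqref{eq:deviation} is $\ip{\one/m-\lambda}{\rho}$, with $\|\one/m-\lambda\|_2\le17\eta$, and the right side is at least $\frac12$. By Fact~\ref{fact:hoeffding}, the probability is at most $\exp(-1/(8\cdot17^2\eta^2))=\theta/2$.
\end{proof}

\section{ICNNs of arbitrary depth}
\label{sec:deep}

In this section, the law of $\xi$ and the pair $(\eta,\theta)$ are as in either setting of Lemma~\ref{lem:contact}. We write $\E_p$ and $\E_q$ for uniform averages over $P$ and $Q$.

\subsection{A necessary condition for small depth}

The idea is as follows. If a function has a small defect, its kinks at $p$ and $q$ must largely come from the same summands, by Lemma~\ref{lem:basic}(iii). Descending in the network, they stay together until some neuron has a contact at $p$ or at $q$. But a chain of $D$ neurons which carries a part of the kink at $p$ has a contact at only a fraction $D\theta$ of the points $q$. The array $M(p,q)$ below accounts for the part of the kink at $p$ that passes through a neuron with a contact at $q$.

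\begin{lemma}\label{lem:induction}
For every $h\in\cI_D$ there are $M,M':P\times Q\to[0,\infty)$ such that, for all $p\in P$ and $q\in Q$,
\begin{gather}
K_h(p)+K_h(q)\le\frac4\eta\,\Delta_h(p,q)+2M(p,q)+2M'(p,q),\label{eq:pointwise}\\
\E_{q'}M(p,q')\le D\theta\,K_h(p),\qquad \E_{p'}M'(p',q)\le D\theta\,K_h(q).\label{eq:marginals}
\end{gather}
\end{lemma}

\begin{proof}
We argue by induction on $D$. For affine $h$, take $M=M'=0$. The conditions are linear in $(h,M,M')$, so they pass to non-negative combinations. It is thus enough to start from $h\in\cI_D$, with arrays $M_h,M_h'$, and to prove the statement for $\varphi:=\relu(h)$ with $D+1$ in place of $D$.

Below, ``contact'' refers to $\varphi$. Call $p\in P\cup Q$ \emph{clear} if $h\ge0$ at $p$ and $p\pm e$; in that case $K_\varphi(p)=K_h(p)$. Define
\begin{align*}
M(p,q)&:=K_\varphi(p)\,1_{\{q\text{ contact}\}}+M_h(p,q)\,1_{\{p\text{ clear}\}},\\
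M'(p,q)&:=K_\varphi(q)\,1_{\{p\text{ contact}\}}+M_h'(p,q)\,1_{\{q\text{ clear}\}}.
\end{align*}
By Lemma~\ref{lem:contact} and the induction hypothesis,
\[
\E_qM(p,q)\le\theta K_\varphi(p)+D\theta K_h(p)\,1_{\{p\text{ clear}\}}\le(D+1)\theta K_\varphi(p),
\]
and likewise for $M'$. This is \eqref{eq:marginals}. For \eqref{eq:pointwise}, fix $(p,q)$ and distinguish three cases.

\emph{Case 1: $p$ or $q$ is a contact point}, say $q$. By Lemma~\ref{lem:basic}(iii),
\[
K_\varphi(p)+K_\varphi(q)\le2K_\varphi(p)+B_\varphi(p,q)\le2M(p,q)+\Delta_\varphi(p,q).
\]

\emph{Case 2: $h\ge0$ at the eight points $p,\ p\pm e,\ q,\ q\pm e,\ o_\pm$.} Then $p$ and $q$ are clear, so $\varphi$ and $h$ have the same kinks there, and $M\ge M_h$, $M'\ge M_h'$ at $(p,q)$. Moreover $\varphi\ge h$ everywhere, with equality at every point that has a negative coefficient in $\Delta$. Thus $\Delta_\varphi(p,q)\ge\Delta_h(p,q)$, and \eqref{eq:pointwise} for $h$ implies \eqref{eq:pointwise} for $\varphi$.

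\emph{Case 3: neither $p$ nor $q$ is a contact point, and $h<0$ at one of the eight points.} By symmetry, assume that $\varphi$ vanishes at one of $p,\ p\pm e,\ o_\pm$. As $p$ is not a contact point, Lemma~\ref{lem:basic}(iv) yields
\[
\eta K_\varphi(p)\le\varphi(p)+A_\varphi(p)\le2A_\varphi(p)+B_\varphi(p,q).
\]
With Lemma~\ref{lem:basic}(iii) and $\eta\le1$, we get
\[
K_\varphi(p)+K_\varphi(q)\le2K_\varphi(p)+B_\varphi(p,q)\le\frac4\eta\Delta_\varphi(p,q).\qedhere
\]
\end{proof}

Averaging gives one linear inequality, valid for all ICNNs of depth up to $1/(4\theta)$, which saddle functions violate.

\begin{mainbox}
\begin{proposition}[\textbf{No kink without defect}]\label{prop:key}
Let $h$ be implemented by an ICNN of depth $D\le1/(4\theta)$ on $\R^{4m+1}$. Then
\begin{equation}\label{eq:key}
\E_pK_h(p)+\E_qK_h(q)\le\frac8\eta\,\E_p\E_q\Delta_h(p,q).
\end{equation}
Consequently, for every saddle function $S$ of order $m$, some test point $z$ satisfies
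\[
|h(z)-S(z)|\ge\frac1{4+128/\eta}.
\]
\end{proposition}
\end{mainbox}

\begin{proof}
By Lemma~\ref{lem:activation} we may assume $h\in\cI_D$. Let $\kappa\ge0$ be the left side of \eqref{eq:key}. Averaging \eqref{eq:pointwise} and using \eqref{eq:marginals} gives $\kappa\le\frac4\eta\E_p\E_q\Delta_h+2D\theta\kappa$. Since $2D\theta\le\frac12$, \eqref{eq:key} follows.

Let $\eps$ be the maximum of $|h-S|$ over the test points. The absolute values of the coefficients sum to $4$ in $K$ and to at most $32$ in $\Delta$. By Lemma~\ref{lem:basic}(ii), $K_h\ge1-4\eps$ and $\Delta_h\le32\eps$. Thus \eqref{eq:key} gives $2-8\eps\le256\eps/\eta$.
\end{proof}

\begin{remark}
The last step only uses a fixed weighted average of $|h-S|$ over the test points. The lower bounds of Theorem~\ref{thm:main} therefore also hold for the mean absolute error, under explicit input distributions which do not depend on the ICNN.
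\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proofmain}

\emph{Lower bounds.} Let $m:=\lfloor n/3\rfloor\ge n/4$. For $\gamma>0$, define an affine map $\Lambda:\R^{4m+1}\to\R^n\times\R^n$ by
\[
\Lambda(t,x,y):=\gamma\,\Big(\big((2+t)\one,\,x,\,0\big),\ \big(2\cdot\one,\,y,\,0\big)\Big),
\]
where $\one\in\R^m$ and each zero block has length $n-3m$. For $t\ge-2$,
\[
F_n\circ\Lambda=\gamma m\,S,\qquad S:=\relu(g)+\|y\|_1/m+2,
\]
and $S$ is a saddle function. If $h$ is an ICNN of depth $D$, so is every positive multiple of $h\circ\Lambda$.

For (i), use setting (a) and $\gamma=1/(6m)$. Then $\Lambda$ maps the test points into $\{F_n\le1\}$, and $D\le\frac18e^{m/8}=1/(4\theta)$. Proposition~\ref{prop:key} gives an error of at least $1/4100$ for $S$, hence at least $1/24600$ for $F_n$.

For (ii), use setting (b) and $\gamma=1/4$. Then $\Lambda$ maps the test points into $[-1,1]^{2n}$, and $(F_n/n)\circ\Lambda=\frac m{4n}S$ with $\frac m{4n}\ge\frac1{16}$. Take
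\[
\eta:=\big(2312\log(8D)\big)^{-1/2}\le1/24,
\]
so that $\theta=1/(4D)$. For $D\ge3$ we have $\log(8D)\le3\log D$, so the condition $\eta\ge m^{-1/2}$ holds with $c_1=1/(12\cdot2312)$. Proposition~\ref{prop:key} gives an error of at least $\eta/(16\cdot132)\ge c_2/\sqrt{\log D}$.

\emph{Upper bounds.} If $h\in\cI_j$ and $a$ is affine, then $\max(h,a)=a+\relu(h-a)\in\cI_{j+1}$, as in \cite{chen}. Now $\|u\|_1\in\cI_1$ and $\|v\|_1$ is a maximum of $2^n$ linear functions. This proves (iii).

For (ii), we subsample. Let $r:=\lfloor\log_2(D-1)\rfloor\ge1$, draw $i_1,\dots,i_r$ independently and uniformly in $\{1,\dots,n\}$, and set $Y(v):=\frac1r\sum_l|v_{i_l}|$. This is a maximum of $2^r$ linear functions, so the finite average
\[
h(u,v):=\E\max\big(\|u\|_1/n,\ Y(v)\big)
\]
belongs to $\cI_{2^r+1}\subseteq\cI_D$. On the cube, $Y(v)$ has mean $\|v\|_1/n$ and variance at most $1/(4r)$. Hence $|h-F_n/n|\le1/(2\sqrt r)\le1/\sqrt{\log D}$, since $D\le2^{r+1}$. \qed

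\subsection{A local criterion}

The obstruction applies to any function with a saddle somewhere, however small.

\begin{corollary}\label{cor:local}
Let $f:\R^d\to\R$. Suppose that $f\circ\Lambda=wS$ near the origin, for an affine map $\Lambda:\R^{4m+1}\to\R^d$, a number $w>0$ and a saddle function $S$ of order $m$. Then $f$ is not a pointwise limit of ICNNs of depth at most $\frac18e^{m/8}$.
\end{corollary}
\begin{proof}
For small $r>0$, the function $z\mapsto f(\Lambda(rz))/(wr)$ agrees on the test points with $z\mapsto S(rz)/r$, which is again a saddle function. The same change of variables and scaling preserve the depth of an ICNN. There are finitely many test points, so Proposition~\ref{prop:key} in setting (a) concludes the proof.
\end{proof}

\section{Random convex ReLU networks}
\label{sec:random}

One may suspect that $F_n$ is exceptional. To settle this we turn to the random model used in the experiments of \cite{gagneux}, with two hidden layers of width $n\ge2$ and inputs $x\in\R^d$:
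\begin{equation}\label{eq:model}
\begin{gathered}
\ell_i(x)=\ip{U_i}{x}+b_i,\qquad g_j(x)=\sum_{i=1}^nW_{ji}\relu(\ell_i(x))+\ip{V_j}{x}+b_j',\\
f(x)=\sum_{j=1}^nw_j\relu(g_j(x))+\ip{V_0}{x}+b_0 .
\end{gathered}
\end{equation}
In the \emph{skip model}, all parameters are independent standard Gaussians. In the \emph{standard model}, which is the one sampled in \cite{gagneux}, we set all $V_j$ to zero. In both, the parameters satisfy the ICNN sign constraints with probability $2^{-n(n+1)}$.

\subsection{More inputs than neurons}

With skip connections and enough inputs, a generic convex network of any depth is an ICNN. The proof applies the necessary condition on path products of \cite{gagneux} at inputs where a single path is active.

\begin{proposition}\label{prop:rigid}
Consider a multilayer ReLU perceptron with input skip connections. Assume that the input weight vectors $V_\nu\in\R^d$ of all its hidden neurons $\nu$ are linearly independent, and that all weights from a hidden layer to the next layer are non-zero. If the network is convex, these weights are all positive.
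\end{proposition}
\begin{proof}
Any prescribed pre-activations $(z_\nu)$ are attained at some input. Indeed, they determine the required value of each $\ip{V_\nu}{x}$, and this linear system is solvable. Take a path from a hidden neuron $\nu$ to the output. Prescribe $0$ at $\nu$, $1$ at the later hidden neurons of the path, and $-1$ at all others. Near the resulting input, $z_\nu$ is affine and non-constant, and the network equals $\pi\relu(z_\nu)$ plus an affine function, where $\pi\ne0$ is the product of the weights on the path. Convexity forces $\pi>0$. Each weight under consideration is such a product or a ratio of two of them.
\end{proof}

\subsection{The probability of convexity}

Put $k:=\max(d-n,0)$ in the skip model and $k:=0$ in the standard model.

\begin{proposition}\label{prop:probability}
There is an absolute constant $C_0$ such that, if $k<n$,
\[
\Prob(f\text{ is convex})\ge2^{-nk}e^{-C_0n\log n}.
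\]
\end{proposition}

The proof, in Appendix~\ref{app:probability}, gives positive weights to only $k+1$ neurons of the second layer. One of them is active at every input, and it compensates for the negative weights of all the other neurons.

In particular, ICNNs make up a fraction at most $2^{-n(n-k)}e^{C_0n\log n}$ of the convex networks. In the standard model this is $2^{-(1-o(1))n^2}$, which confirms the trend observed in \cite{gagneux}.

\subsection{Comparison to ICNNs}

The convex networks that violate the sign constraints are, for the most part, not shallow ICNNs in disguise.

\begin{mainbox}
\begin{theorem}[\textbf{Typical convex networks}]\label{thm:typical}
For each $\delta\in(0,1)$ there are $c,C>0$ such that the following holds for $n\ge C$, with $d':=\min(d,n)$.
\begin{enumerate}[label=(\roman*)]
\item Assume $d\ge C\log n$, and in the skip model also $d\le(2-\delta)n$. Conditionally on $f$ being convex, with probability at least $1-e^{-cnd'}$, the function $f$ is not a pointwise limit of ICNNs of depth at most $e^{cd'}$.
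\item In the skip model with $d\ge2n$, almost surely, $f$ is convex if and only if its parameters satisfy the ICNN sign constraints.
\end{enumerate}
\end{theorem}
\end{mainbox}

Part (ii) follows from Proposition~\ref{prop:rigid}, since $2n\le d$ Gaussian vectors are almost surely independent. For part (i), proved in Appendix~\ref{app:typical}, we show that having no saddle of order proportional to $d'$ is much less likely than being convex.

\section{Conclusion}

The sign constraints of ICNNs cost nothing with one hidden layer \cite{gagneux}. With two, we have shown that they can cost exponentially many layers, and that neither width, nor the choice of activation, nor a small constant error removes this cost. The responsible feature, a kink along a saddle-shaped surface, is present in almost all convex networks in the regime of Theorem~\ref{thm:typical}(i).

Our results have three limits. The constant in Theorem~\ref{thm:main}(i) is small, and we do not know how large an error a small convex network can force. For random networks we prove that the error is positive, without estimating it. Finally, the lower bounds concern scalar activations. A single gate computing the maximum of two hidden quantities preserves convexity and implements $F_n$ from its first layer. This is a concrete reason to include such gates in convex architectures.

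\appendix

\section{Background on probability}
\label{app:prob}

Let $\rho$ be uniform on $\{-1,1\}^m$, let $a\in\R^m\setminus\{0\}$, and let $r>0$.

\begin{fact}[Hoeffding, see \cite{blm}]\label{fact:hoeffding}
$\Prob(\ip{a}{\rho}\ge r)\le\exp\big(-r^2/(2\|a\|_2^2)\big)$.
\end{fact}

\begin{fact}[Khintchine, see \cite{szarek}]\label{fact:khintchine}
$\E|\ip{a}{\rho}|\ge\|a\|_2/\sqrt2$.
\end{fact}

\begin{fact}[Gaussian concentration, see \cite{blm}]\label{fact:gauss}
If $G$ is a standard Gaussian vector and $Z$ is a $1$-Lipschitz function, then $\Prob\big(Z(G)\le\E Z(G)-r\big)\le e^{-r^2/2}$.
\end{fact}

\section{Proof of Proposition~\ref{prop:probability}}
\label{app:probability}

Let $J:=\{1,\dots,k+1\}$ and consider three independent events.
\begin{enumerate}[label=(E\arabic*)]
\item There are $a_i\in[0,2]$ and $\gamma_j\in[1,2]$ such that $\sum_{i=1}^na_iU_i+\sum_{j\in J}\gamma_jV_j=0$.
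\item For all $i$, $b_i\ge0$ and $W_{1i}\ge2$. For all $i$ and all $j\in J$, $W_{ji}\ge1/n$, $w_j\ge1$ and $b_j'>0$.
\item For all $i$ and all $j\notin J$, $|W_{ji}|\le n$ and $0\le w_j\le n^{-3}$.
\end{enumerate}

\paragraph{These events imply convexity.} By (E1) and (E2), at every input,
\[
\sum_{j\in J}\gamma_jg_j=\sum_{i=1}^n\Big[\Big(\sum_{j\in J}\gamma_jW_{ji}\Big)\relu(\ell_i)-a_i\ell_i\Big]+\sum_{i=1}^na_ib_i+\sum_{j\in J}\gamma_jb_j'>0,
\]
because $\sum_{j\in J}\gamma_jW_{ji}\ge2\ge a_i\ge0$. So some $g_j$ with $j\in J$ is positive, and
\[
\sum_{j\in J}w_j\relu(g_j)=\max_{\emptyset\ne J'\subseteq J}\ \sum_{j\in J'}w_jg_j .
\]
Let $R:=\frac1n\sum_i\relu(\ell_i)$. Each function in this maximum remains convex after subtracting $R$, since $w_jW_{ji}\ge1/n$. Thus $\sum_{j\in J}w_j\relu(g_j)-R$ is convex.

For $j\notin J$, the function $\relu(g_j)+n^2R=\max(g_j+n^2R,\ n^2R)$ is convex by (E3). As $\sum_{j\notin J}w_jn^2\le1$, the function $\sum_{j\notin J}w_j\relu(g_j)+R$ is convex as well. Adding the two shows that $f$ is convex.

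\paragraph{Their probabilities.} Let $G$ be a standard Gaussian variable. In the standard model, (E1) always holds. In the skip model, $U_1,\dots,U_{\min(d,n)},V_1,\dots,V_{k+1}$ are $d+1\le2n$ independent Gaussian vectors in $\R^d$. By rotational invariance, their linear relations form a uniformly random line in $\R^{d+1}$, which has the law of the span of a standard Gaussian vector. Hence (E1) has probability at least $\Prob(1\le G\le2)^{d+1}\ge e^{-O(n)}$.

Since $\Prob(G\ge1/n)\ge\frac12(1-\frac1n)$, the conditions on rows $2,\dots,k+1$ of $W$ have probability at least $2^{-nk}4^{-k}$. The other conditions in (E2) have probability at least $e^{-O(n)}$. Finally, (E3) has probability at least $(1-n^{-2})^{n^2}(n^{-3}/5)^n=e^{-O(n\log n)}$. \qed

\section{Proof of Theorem~\ref{thm:typical}(i)}
\label{app:typical}

We work on the almost sure event where any $d'=\min(d,n)$ of the $U_i$ are linearly independent and all $w_j$ are non-zero. Let
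\[
g_j^\infty(z):=\sum_iW_{ji}\relu(\ip{U_i}{z})+\ip{V_j}{z},\qquad
E_I:=\{z\in\R^d:\ip{U_i}{z}=0\ \ \forall i\in I\}.
\]
For $1\le m<d/4$, call the neuron $j$ \emph{$m$-curved} if there is a set $I$ of $4m$ indices such that $W_{ji}$ is positive for half of the $i\in I$ and negative for the other half, and $g_j^\infty$ takes both a positive and a negative value on $E_I$. Given $(U_i)$, these events are independent across $j$.

\subsection{A curved neuron produces a saddle}

\begin{lemma}\label{lem:curved}
Almost surely, if $f$ is convex and some neuron is $m$-curved, then $f$ satisfies the hypothesis of Corollary~\ref{cor:local}.
\end{lemma}
\begin{proof}
Fix all parameters except the biases $(b_j')$. Suppose that $j$ is $m$-curved, with index set $I$. Choose $z_\pm\in E_I$ with $\pm g_j^\infty(z_\pm)>0$. After a small perturbation within $E_I$, we have $\ip{U_i}{z_\pm}\ne0$ for all $i\notin I$. Choose $x_0$ with $\ell_i(x_0)=0$ for $i\in I$, and let $\Gamma$ be the union of the two rays from $x_0$ in the directions $z_\pm$.

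Mark $x_0$ and the finitely many points of $\Gamma$ where some $\ell_i$, $i\notin I$, vanishes. The marked points cut $\Gamma$ into pieces on which $g_j$ is affine, and $g_j$ tends to $+\infty$ and $-\infty$ at the two ends. For almost every $b_j'$, the function $g_j$ is non-zero at the marked points. It then has a zero $x^*$ inside a piece, with non-zero slope. Choose $x^*$ without reference to the other biases. Then almost surely $g_{j'}(x^*)\ne0$ for all $j'\ne j$.

Using $\relu(r)=(r+|r|)/2$, near $x^*$ we have
\[
g_j=\ell+\tfrac12\sum_{i\in I}W_{ji}|\ell_i|,
\]
where $\ell$ is affine, vanishes at $x^*$, and is non-constant along a direction of $E_I$. So the $4m+1$ affine functions $\ell$ and $\frac m2|W_{ji}|\ell_i$, $i\in I$, vanish at $x^*$ and have independent linear parts. Use them as the coordinates $(t,x,y)$ of Section~\ref{sec:kink}, with the positive weights in $x$ and the negative ones in $y$. Let $\Lambda$ be an affine right inverse of this coordinate map with $\Lambda(0)=x^*$. Near the origin, $g_j\circ\Lambda=g$.

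The other neurons of the second layer do not switch near $x^*$, so they contribute an affine function and a combination of the $|\ell_i|$, $i\in I$. Hence $f\circ\Lambda=w_jS$ near the origin, for a saddle function $S$. Convexity in $t$ gives $w_j>0$.
\end{proof}

\subsection{Curved neurons are hard to avoid}

\paragraph{The case $k=0$.} Let $m:=\lfloor d'/20\rfloor$ and $I_0:=\{1,\dots,\lfloor d'/2\rfloor\}$, and condition on $(U_i)$. For large $d'$ we have $|I_0|\ge2d'/5$ and $2m\le|I_0|/4$. By Fact~\ref{fact:hoeffding}, the weights $(W_{ji})_{i\in I_0}$ include $2m$ of each sign, except with probability at most $2e^{-d'/20}$. As $E_{I_0}\subseteq E_I$ for $I\subseteq I_0$, it remains to show that $g_j^\infty$ takes both signs on $E_{I_0}$.

Write $g_j^\infty(z)=\ip{G}{\phi(z)}$, where $G=((W_{ji})_i,V_j)$ is a standard Gaussian vector, and
\[
\phi(z):=\big((\relu\ip{U_i}{z})_i,\ z\big),\qquad
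Tz:=\phi(z)-\phi(-z)=\big((\ip{U_i}{z})_i,\ 2z\big).
\]
In the standard model the last block is omitted everywhere. The map $T$ is linear, $\|\phi(z)\|_2\le\|Tz\|_2$, and $T(E_{I_0})$ has dimension $r\ge d'/2$. The function
\[
Z(G):=\sup\big\{\ip{G}{\phi(z)}:z\in E_{I_0},\ \|Tz\|_2\le1\big\}
\]
is therefore $1$-Lipschitz. Moreover $Z(G)+Z(-G)$ is at least the supremum of $\ip{G}{Tz}$ over the same set, which is the norm of an $r$-dimensional standard Gaussian vector. This norm has mean at least $\sqrt r/2$, so $\E Z(G)\ge\sqrt r/4$. By Fact~\ref{fact:gauss}, both $Z(G)$ and $Z(-G)$ are positive, except with probability at most $2e^{-r/32}\le2e^{-d'/64}$.

Thus a given neuron fails to be $m$-curved with probability at most $4e^{-d'/64}$. By independence and Proposition~\ref{prop:probability},
\[
\Prob(\text{no neuron is $m$-curved}\mid f\text{ convex})\le\big(4e^{-d'/64}\big)^ne^{C_0n\log n}\le e^{-nd'/128},
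\]
once the constant $C$ of the theorem is large enough.

\paragraph{The case $k>0$.} Here we are in the skip model, $d'=n$ and $k\le(1-\delta)n$. Choose $z\ne0$ orthogonal to all $U_i$. Almost surely $g_j^\infty(\pm z)=\pm\ip{V_j}{z}\ne0$, so the neuron $j$ is $m$-curved as soon as its row of $W$ has $2m$ entries of each sign. Take $m:=\lfloor c'n\rfloor$, with $0<c'<1/4$ so small, depending on $\delta$, that $2\sum_{i<2m}\binom ni\le2^{\delta n/2}$ for large $n$. A given neuron then fails with probability at most $2^{-(1-\delta/2)n}$. By Proposition~\ref{prop:probability}, for large $n$,
\[
\Prob(\text{no neuron is $m$-curved}\mid f\text{ convex})\le2^{-(1-\delta/2)n^2}\,2^{(1-\delta)n^2}e^{C_0n\log n}\le2^{-\delta n^2/4}.
\]

In both cases $\frac18e^{m/8}\ge e^{cd'}$ for a suitable $c>0$ and large $d'$. Lemma~\ref{lem:curved} and Corollary~\ref{cor:local} complete the proof. \qed

\end{document}
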